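# Executing One Stage of Causal Structure Learning Can Require Exponential Precision and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Roy and Karmakar (2026) build a transformer that performs $L$ updates of a NOTEARS-type solver on $p$ variables in depth $O(L\log p)$, and they keep its rounding errors bounded when the updates contract. We ask what survives without contraction, and whether a network that only has to return the same graph can skip updates.

We construct a single penalty stage that iterates the tent map $\Omega(L)$ times in $L$ updates while its objective decreases. The covariance is well conditioned, the step size is at most the inverse curvature, and $L$ can be exponential in $p$. The behaviour survives small perturbations of the covariance, including sampling noise.

The resulting graph has either no edge or one strong edge. Predicting which with probability $0.51$ takes $\Theta(L)$ bits of the data. It also takes depth $\Omega(L/\log L)$ for every transformer whose size and exponent range are polynomial in $L$, with softmax and layer normalization allowed. Both bounds are unconditional.

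## 1 Introduction

Must a transformer that returns a solver's causal graph retrace the solver's steps? For some recurrences it need not: $L$ steps of a finite automaton fit into $O(\log L)$ layers (Liu et al., 2023). A descent method looks like another good candidate, since it lowers an objective at every step and cannot cycle.

Roy and Karmakar (2026) make the question concrete for Poly-prox, a proximal-gradient solver with a polynomial acyclicity penalty. They execute each update in $O(\log p)$ layers and prove that one exact update needs this depth. They bound the accumulated error by a product of Lipschitz constants, and they show that it stays bounded in a contractive stage. Their contraction tests, however, pass on none of the 270 balls drawn around saved solver states.

This leaves room for three improvements. A small step size might replace contraction. The exponential error bound might be pessimistic. A much shallower network might return the same thresholded graph.

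We rule out all three in the worst case with one family of instances.

| Question | Roy and Karmakar (2026) | This paper |
|---|---|---|
| Updates in a stage | Logarithmic in the accuracy, under contraction | $2^{\Omega(p)}$ for constant accuracy, with a safe step size |
| Error growth over $L$ updates | Exponential upper bound, linear example | $2^{\Omega(L)}$ on nearly all inputs of the family |
| Depth | $O(L\log p)$, and $\Omega(\log p)$ for an exact update without softmax or normalization | $\Omega(L/\log L)$ for one edge, at 51% accuracy, with both allowed |

Section 2 discusses earlier work and Section 3 fixes the solver. Section 4 describes the instances, and Sections 5 and 6 derive the bounds on precision and depth. Section 7 states the limitations. The appendices contain the construction and all proofs.

## 2 Related Work

**Slow and chaotic gradient methods.** Chaos in gradient descent has been proved at large step sizes (Kong and Tao, 2020; Chen et al., 2023; Liang and Montúfar, 2025). With small steps, Du et al. (2017) construct a function on which passing a sequence of saddles takes exponential time. For NOTEARS-type penalties, Wu et al. (2026) show that the time to resolve a near tie diverges as the tie closes. A delay or a tie does not by itself make the output hard to predict. Our instances interleave two outputs on $2^{\Omega(L)}$ intervals, a number that can be doubly exponential in $p$.

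**Computation in symmetric networks.** Symmetric Hopfield networks have exponentially long transients (Goles and Martínez, 1989). They simulate asymmetric analog networks when given an external clock (Šíma et al., 2000), and convergent binary networks by means of an internal counter (Šíma and Orponen, 2003). We borrow the idea that a strong clock can direct a weak computation despite symmetric couplings. Here the clock must be internal and the computation must expand a real signal. Both must also arise from a prescribed objective in which we choose only the data, mask and controls.

**Depth lower bounds.** Counting oscillations of the tent map is Telgarsky's (2016) method. To cover softmax, we repeatedly lower polynomial degrees by subdividing intervals, an idea from Yomdin (1987).

## 3 The Solver and Its Penalty Stages

We use the solver of Roy and Karmakar (2026), which builds on Zheng et al. (2018) and Yu et al. (2019). Let $\Sigma$ be a $p\times p$ covariance, $M$ a binary mask with zero diagonal, and $N\ge p$ a power of two. Put

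$$h(W)=\operatorname{tr}\Big(I+\frac{W\odot W}{N}\Big)^N-p,\qquad \mathcal J(W)=\tfrac12\operatorname{tr}\big[(I-W)^\top\Sigma(I-W)\big]+\alpha h+\tfrac\rho2h^2 .$$

A *stage* holds $\alpha,\rho,\gamma,\lambda$ fixed and iterates

$$W_{t+1}=M\odot\operatorname{soft}_{\gamma\lambda}\big(W_t-\gamma\nabla\mathcal J(W_t)\big),\tag{1}$$

where $\operatorname{soft}_\tau(x)=\operatorname{sign}(x)(|x|-\tau)_+$. We start at $W_0=0$. The output graph keeps the entries of magnitude above $0.3$.

Call a stage *safe* if its iterates stay in a convex set on which the Hessian of $\mathcal J$, restricted to the allowed edges, has operator norm at most $1/\gamma$. On that set the update is 2-Lipschitz. Moreover, $\mathcal J+\lambda\|W\|_1$ never increases along the trajectory.

## 4 How a Safe Stage Becomes Chaotic

> **Theorem 4.1 (A chaotic safe stage).** *Informal statement:* for large $L$ and $1\le k\le\lceil\log_2L\rceil$, there is a safe stage on $p=O(kL^{1/k})$ variables whose covariance has condition number $O(1)$ and one entry that varies with $\theta\in[0,1]$. Two kinds of intervals, $2^{\Omega(L)}$ of each, are interleaved and fill all but $o(1)$ of $[0,1]$. On the first kind, the graph is empty from update $L$ onward. On the second, it consists of one edge of weight at least 1. This persists under perturbations of the covariance of size $L^{-O(k^2)}$.

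Appendix B gives the full statement. Constant $k$ gives any polynomial horizon with inverse-polynomial robustness. Taking $k=\lceil\log_2L\rceil$ gives $L=2^{\Omega(p)}$. The strong edge has weight exactly zero during the first $L/3$ updates, so reaching even constant accuracy can take exponentially long.

**How the stage computes.** Almost all allowed edges point into one variable. Soft-thresholding turns their weights into rectified units, coupled symmetrically through $\Sigma$. The only allowed cycles are six two-cycles, arranged in three pairs.

- The *timer* pair has a flat direction along which the iterate drifts at constant speed. A cascade of units converts this drift into clock pulses.
- The *amplifier* pair is stable while one unit is held at zero and unstable when that unit is released.
- The *latch* pair turns a tiny positive signal into a permanent strong edge.

In each round the clock amplifies a stored number, folds it about $\log_2L$ times, and stores it again while the amplifier resets. A round takes $O(\log L)$ updates.

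The robustness also lets us replace the covariance by a sample.

**Corollary 4.2 (Sampled data).** For every $m\ge L^{Ck^2}$, with $C$ an absolute constant, there is a Gaussian sample $X(\theta)=Z\,\Gamma(\theta)$ of size $m$, with $Z$ standard normal and $\Gamma$ affine in $\theta$, such that Theorem 4.1 holds for $X^\top X/m$ with probability $1-o(1)$ over $Z$.

## 5 How Many Bits Are Needed?

From now on $\theta$ is uniform on $[0,1]$. The error bound of Roy and Karmakar (2026, Theorem 5.1) allows growth by a factor $2^{O(L)}$ in a safe stage. This order is attained.

> **Theorem 5.1 (Linear precision is necessary and sufficient).** For the instances of Theorem 4.1, with any fixed perturbation of at most half the permitted size, the following hold for an absolute constant $c'>0$.
>
> 1. Any rule that sees the covariance only after rounding to at most $c'L$ binary places returns a graph different from the solver's with probability at least $\frac12-o(1)$.
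> 2. With probability $1-o(1)$, errors of at most $2^{-c'L}$ per update can change the graph at every time $t\ge L$.
> 3. Rounding the covariance to $2L$ places changes $W_L$ by $o(1)$.

Part 1 places no limit on the rule's computation. With $L=2^{\Omega(p)}$, polynomially many bits give a vanishing advantage over guessing.

## 6 Can a Transformer Skip Updates?

A *network* is a circuit whose gates are affine combinations, maxima, products of two values, $\exp$, $\operatorname{erf}$, reciprocals and square roots. Its size $S\ge2$ counts inputs and gates. It has *range* $B\ge2$ if, on the inputs considered, all coefficients and values have magnitude at most $2^B$, and all arguments of reciprocals and square roots are at least $2^{-B}$.

A transformer layer has constant depth in this model. This covers linear attention, softmax attention with the usual subtraction of the maximum score, layer normalization, ReLU, GELU and gated units.

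The network reads the covariance or the sample of Corollary 4.2, so its inputs are polynomials of degree at most two in $\theta$. It *succeeds* if its output is at least $2/3$ when the graph of $W_L$ has an edge, and at most $1/3$ otherwise.

> **Theorem 6.1 (Minimum depth for returning the solver's graph).** Suppose a network of depth $D$ succeeds with probability at least $0.51$ on the instances of Theorem 4.1. Then
> $$D=\Omega\Big(\frac{L}{\log(SB)}\Big).$$
> For transformers with linear attention and bilinear/ReLU sublayers, $D(D+\log S)=\Omega(L)$ holds with no restriction on the range.

For $S,B\le L^{O(1)}$ the bound is $\Omega(L/\log L)$. The stack of Roy and Karmakar has $L(2\lceil\log_2p\rceil+8)$ layers, so it is optimal up to a factor $O(\log L\log p)$ even for this much weaker task. When $L=2^{\Omega(p)}$, depth and range polynomial in $p$ force doubly exponential size.

## 7 Discussion and Conclusion

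Good conditioning, bounded iterates and a safe step size cannot replace the contraction hypothesis. A stage with all three properties can need exponentially many updates, bits and layers, although its output is a DAG with at most one edge.

These are asymptotic worst-case results about reproducing the solver. The instances are designed for the given step size, use $\lambda=1/p$, and have a mask that need not contain the generating graph. The chaotic motion is very small, so a stopping rule with a fixed tolerance would end the stage before the edge appears. The depth bound concerns real inputs and implies no Boolean circuit lower bound. We leave open the logarithmic gap in depth and the case without a mask.

# Supplementary Materials

## A The Hard Instances

Throughout, $L$ is sufficiently large, $n=\lceil\log_2L\rceil$, and

$$\gamma=\tfrac1{20},\qquad\rho=1,\qquad\lambda=1/p .$$

Two small absolute constants, first $\phi_0\le1/20$ and then $\beta\le1/30$, are fixed in Lemma B.1. Other implied constants may depend on them, except in terms written $O(\beta^4)$ or $O(\phi)$.

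### A.1 Hub, Leaves and Units

The variables are a *hub* $0$, six *leaves* $1,\dots,6$, and a set of *units*. The mask allows every edge into the hub and the six edges from the hub to the leaves. The leaf pairs $(1,2)$, $(3,4)$ and $(5,6)$ are the amplifier, latch and timer. The name of a unit also denotes the weight of its edge into the hub. For leaves, write $u_i=W_{i0}/\beta$ and $v_i=W_{0i}/\beta$.

Every closed walk alternates between the hub and the leaves. Hence

$$h(W)=H(\chi),\qquad \chi=\sum_{i=1}^6W_{i0}^2W_{0i}^2,\qquad H(\chi)=2\sum_{j\ge1}\binom N{2j}N^{-2j}\chi^j .$$

The coefficients of $H$ lie in $[0,2/(2j)!]$, and $H'(0)\ge\frac12$. Put

$$\kappa=2\beta^2\big(\alpha+H(\chi)\big)H'(\chi),$$

and choose $\alpha$ so that $\kappa=\frac12$ when all $u_i=v_i=1$. Then $0<\alpha\le1/(2\beta^2)$. For $u_i\in[0,3]$ and $v_i\in[0,2]$, the quantity $\kappa-\frac12$ and its first derivatives in $(u,v)$ are $O(\beta^4)$, uniformly in $N$.

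The covariance is symmetric, and unspecified entries are zero. Set

$$\Sigma_{00}=\dots=\Sigma_{44}=1,\qquad\Sigma_{55}=\Sigma_{66}=\tfrac7{12},\qquad\Sigma_{56}=\tfrac5{12},\qquad\Sigma_{0i}=\lambda+\tfrac32\beta\quad(1\le i\le6).$$

Then add the *drive* $13\eta/(6\gamma)$ to $\Sigma_{05}$ and subtract it from $\Sigma_{06}$. The scale $\eta$ is defined in (4).

A *switch* consists of a leaf pair and a unit whose variance is $\frac94g^2$ and whose covariances with the two leaves are $-g$ and $g$. The amplifier has unit $\mathsf x$ and $g=1$. The latch has unit $\mathsf z$ and $g=\beta\phi_0$. The distinguished edge of Theorem 4.1 is $\mathsf z\to0$.

We describe the remaining entries of a unit $i$ by a *bias* $b_i$ and symmetric *couplings* $A_{ij}$, $j\neq0$:

$$\Sigma_{0i}=\lambda+b_i/\gamma,\qquad\Sigma_{ij}=(\mathbf 1_{i=j}-A_{ij})/\gamma .$$

Update (1) then reads

$$W_{i0}^+=\Big(b_i+\sum_jA_{ij}W_{j0}\Big)_+,\tag{2}$$

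provided the bracket, which we call the *preactivation*, is at least $-2\gamma\lambda$.

**The reference trajectory.** Remove the drive and hold all units at zero. The resulting trajectory $\bar W_t$ has all $u_i=v_i=\bar\sigma_t$, where

$$\bar\sigma_{t+1}=\bar\sigma_t+\gamma\big(\tfrac32-\bar\sigma_t-\kappa\bar\sigma_t^3\big),\qquad\bar\sigma_0=0 .$$

This map fixes 1 and has slope in $[0,1-\gamma]$ on $[0,1]$. Thus $c_t=\kappa\bar\sigma_t^2$ lies in $[0,\frac12]$ and equals $\frac12-O((1-\gamma)^t)$.

Let $\xi=(W_{10}-W_{20},\,W_{02}-W_{01})/\sqrt2$. Linearized at $\bar W_t$, the update acts on $(\mathsf x,\xi)$ by

$$G_t=I-\gamma\begin{pmatrix}9/4&-\sqrt2&0\\-\sqrt2&1+c_t&-2c_t\\0&-2c_t&1+c_t\end{pmatrix}.\tag{3}$$

Let $G=\lim G_t$. The bracketed matrix has limiting determinant $-3/16$. So $G$ is positive definite, entrywise nonnegative and irreducible, with top eigenvalue $\mu>1$. It follows that $(G^j)_{11}=\Theta(\mu^j)$. The lower $2\times2$ block of $G_t$ has norm at most $\nu=1-\gamma/2$.

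### A.2 The Register and Its Schedule

Put $\varepsilon=L^{-3}$ and $a=1-\gamma/4$. Choose $K=O(n)$ with $K\ge2n$ and

$$40^n\varepsilon^{-2}(\nu/a)^K\le L^{-5}.$$

Let $K'$ be the least positive integer for which

$$\varepsilon':=\frac{2\cdot40^{n-1}}{\varepsilon^2a^{2K}(G^{K'})_{11}}\le\varepsilon .$$

Then $K'=O(n)$ and $\mu^{K'}=\Theta(40^n\varepsilon^{-3}a^{-2K})$.

The small scales are

$$\delta=L^{-C_0k},\qquad\eta=\delta^{8k+36},\qquad\omega=\eta\,\delta^{4k+17},\qquad\varrho=\eta^2 .\tag{4}$$

Note that $\delta\omega=\eta^{3/2}$. In the estimates below, the exponents in $L^{O(1)}$ and $L^{O(k)}$ do not depend on $C_0$. We choose the absolute constant $C_0$ last, so that $\sqrt\delta$ times each such factor is at most $L^{-5}$.

For $1\le j\le n$ put $\omega_j=40^{1-j}\varepsilon^2a^K(G^{K'})_{11}\,\omega$. Then $\omega\le\omega_j\le L^{O(1)}\omega$ and $\frac12\varepsilon'a^K\omega_n=\omega$.

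| Unit | Self-coupling | Bias | Further couplings, each listed once |
|---|---|---|---|
| stopper $\mathsf e$ | $1/2$ | $\eta$ | $-\delta^4$ with $\mathsf s$ |
| seed $\mathsf s$ | $1/2$ | $\theta\omega/\varepsilon$ | $\varepsilon$ with $\mathsf m$ |
| memory $\mathsf m$ | $a$ | $-\delta\omega$ | $\varepsilon'$ with $\mathsf f_n$, and $-2\varepsilon'$ with $\mathsf g_n$ |
| amplifier $\mathsf x$ | see A.1 | $-\delta\omega$ | $\varepsilon$ with $\mathsf m,\mathsf f_1,\mathsf g_1$ |
| fold $\mathsf f_j$, $j\le n$ | $1/2$ | $-\delta\omega$ | $1/20$ with $\mathsf f_{j+1},\mathsf g_{j+1}$ if $j<n$ |
| fold $\mathsf g_j$, $j\le n$ | $1/2$ | $-\omega_j/2$ | $-1/10$ with $\mathsf f_{j+1},\mathsf g_{j+1}$ if $j<n$ |
| readout $\mathsf o$ | $1/2$ | $-\varepsilon\omega/2$ | $\varepsilon$ with $\mathsf m,\mathsf z$ |
| latch $\mathsf z$ | see A.1 | $-\delta\omega$ | none |

Only $\Sigma_{0\mathsf s}$ depends on $\theta$. The units $\mathsf m,\mathsf x,\mathsf f_j,\mathsf g_j,\mathsf o$ are called *gated*. Together with $\xi$ they form the *register*.

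Put $P=2K+K'+n+2$, $R=\lfloor(L/2-2)/P\rfloor$ and $T=2+RP$. For $0\le r<R$, round $r$ occupies the times $2+rP+i$ with $0\le i\le P$. The schedule declares the following units *open*.

| Phase $i$ | Open units |
|---|---|
| $0,\dots,K$ | $\mathsf m$ |
| $K+1,\dots,K+K'+1$ | $\mathsf x$ |
| $K+K'+1+j$, for $1\le j\le n$ | $\mathsf f_j,\mathsf g_j$ |
| $P-K,\dots,P$ | $\mathsf m$ |

The readout is open at time $T+1$. In all other cases with $2\le t\le L$, a gated unit is *closed*.

### A.3 The Clock

**Reading the time.** Let $\Delta=(W_{50}-W_{60},\,W_{05}-W_{06})$. Its linearized recursion, without the clock, is

$$\Delta_{t+1}=\Delta_t-\gamma\begin{pmatrix}1/6+c_t&2c_t\\2c_t&1+c_t\end{pmatrix}\Delta_t+\tfrac{13}3\eta\binom11,\qquad\Delta_0=0 .\tag{5}$$

The matrix has determinant $(1-2c_t)(1+9c_t)/6\ge0$. The linear part is therefore nonexpansive, and $\|\Delta_t\|=O(t\eta)$. Replacing $c_t$ by $\frac12$ adds a forcing term $O(t(1-\gamma)^t\eta)$. The limiting matrix has kernel spanned by $(3,-2)$ and other eigenvalue $13/6$. Projecting onto its eigenvectors gives

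$$(\Delta_t)_1/\eta=t+c_*+O(e^{-\Omega(t)}),\qquad c_*=O(1).$$

Define $\tau_t=(\Delta_t)_1/\eta-c_*$. There is an absolute integer $t_1$ such that

$$\tau_t\le t_1\quad(t<t_1),\qquad|\tau_t-t|\le\tfrac14\quad(t\ge t_1),\tag{6}$$

and we take it large enough that (6) survives $o(1)$ changes of $\tau_t$.

**Decoding the schedule.** We first build a ReLU network with $k+3$ layers. Let $Q=\lceil L^{1/k}\rceil$.

1. Layer 1 computes $y=(\tau-t_1-\frac12)_+$. On input $\tau_t$ we have $\lceil y\rceil=(t-t_1)_+$, and either $y=0$ or its fractional part lies in $[\frac14,\frac34]$. For such $y$ and integers $j\ge0$,
$$\mathbf 1_{y>j}=8(y-j)_+-8\big(y-j-\tfrac18\big)_+ .$$
2. The next $k$ layers use these indicators to reduce $y$ modulo $PQ^{k-1},\dots,PQ,P$. Each has $O(Q)$ units and also carries a copy of $y$.
3. One layer forms the $O(P)$ indicators of the remainder and two indicators of $y$ that mark the end of the rounds.
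4. The last layer has one output per gated unit. On input $\tau_t$, this output is 0 if the unit is open at time $t+k+4$, and is 1 or 2 if it is closed.

For a unit other than $\mathsf o$, the output is its periodic indicator of being closed plus the indicator that the time exceeds $T$. For $\mathsf o$ it is the indicator that the time differs from $T+1$.

All weights and biases have magnitude $L^{O(1)}$. Layers $2,\dots,k+2$ have nonpositive biases, so they vanish when $y=0$. In that case the outputs open only $\mathsf m$. This agrees with the schedule at times $2,\dots,t_1+k+4$, since $K\ge2n$.

**Embedding the network.** Add a unit for each neuron, with self-coupling $\delta^3$. Multiply every network weight by $\delta^4$, and multiply the biases of layer $j$ by $\eta\delta^{4j}$. In particular, the first unit has couplings $\delta^4$ and $-\delta^4$ with leaves 5 and 6, and bias $-\eta\delta^4(c_*+t_1+\frac12)$. Couple each output to its gated unit by $-\delta^4$. An output of 1 then inhibits that unit by $\eta\delta^{4k+16}=\omega/\delta$.

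This completes $\Sigma(\theta)$. The number of variables satisfies $2n\le p=O(kQ+n)=O(kL^{1/k})$, and hence $p=O(L)$.

## B Proof of Theorem 4.1

**Theorem 4.1 (A chaotic safe stage).** There are absolute constants $c,C>0$ such that the instances of Appendix A have $p\le CkL^{1/k}$, $\varrho\ge L^{-Ck^2}$, and the following properties. Let $E(\theta)$ be symmetric, of operator norm at most $\varrho$, and $\varrho$-Lipschitz in $\theta$. Run (1) from $W_0=0$ with covariance $\Sigma(\theta)+E(\theta)$.

**(a)** For every $\theta$, the covariance has spectrum in $[c,C]$. The stage is safe on one fixed box, on which $\|W\|_F\le C$. All weights other than $\mathsf z$ stay in $[0,0.1]$, and $\mathsf z(t)=0$ for $t\le L/3$.

**(b)** There are $J\ge2^{cL}$ subintervals of $[0,1]$ with disjoint interiors. Each contains an *off-interval* and an *on-interval* of a common length $w$, where $2Jw\ge1-C/\log L$. For all $t\ge L$, we have $\mathsf z(t)=0$ on off-intervals and $\mathsf z(t)\ge1$ on on-intervals.

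### B.1 The Box and the Switches

For a switch, let $F$ be $g/\beta$ times the weight of its unit. Let $\mathcal B$ be the box

$$u_i\in[0,3],\qquad v_i\in[0,2],\qquad F\in[0,1.4]\text{ for both switches},\qquad\text{all other units in }[0,L^{-2}].$$

On $\mathcal B$ we have $\|W\|_F=O(1)$. Only seven columns contain allowed edges, so $E$ changes an update by $O(\varrho)$ in Frobenius norm.

Label the leaves of either switch 1 and 2. Its update is

$$\begin{aligned}u_i^+&=u_i+\gamma\big(\tfrac32-u_i-\kappa u_iv_i^2\pm F\big)+O(\varrho),\\ v_i^+&=v_i+\gamma\big(\tfrac32-v_i-\kappa v_iu_i^2\big)+O(\varrho),\\ F^+&=\Big(F+\gamma g^2\big(u_1-u_2-\tfrac94F\big)+\tfrac g\beta(\iota-\delta\omega)+O(\varrho)\Big)_+ .\end{aligned}\tag{7}$$

The plus sign belongs to leaf 1, and $\iota$ is the input from other units. For the latch, $\iota=\varepsilon\mathsf o\ge0$. The next lemma justifies the threshold branches used in (7).

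Let $\kappa_t$ be the value of $\kappa$ on the actual trajectory, and define

$$\sigma_{t+1}=\sigma_t+\gamma\big(\tfrac32-\sigma_t-\kappa_t\sigma_t^3\big),\quad\sigma_0=0,\qquad q=(u_1-\sigma,\ \sigma-v_1,\ \sigma-u_2,\ v_2-\sigma).$$

While the iterates stay in $\mathcal B$, contraction of the scalar map gives $\sigma_t=\bar\sigma_t+O(\beta^4)$. Also $\sigma_t\ge\frac32\gamma$ for $t\ge1$.

**Lemma B.1.**

1. All iterates lie in $\mathcal B$ and obey (2) and (7). For both switches, $q\ge-O(\varrho)$ entrywise.
2. If $F(t)=0$ and $\|q(t)\|_\infty\le\phi_0$, then $\|q(t+1)\|_\infty\le(1-\gamma/4)\|q(t)\|_\infty+O(\varrho)$.
3. If $t\ge L/3$ and $\mathsf z(t)\ge\omega L^{-10}$, then $\mathsf z\ge1$ from time $t+O(\log(1/\omega))$ onward.

*Proof.* Freeze $\kappa_t$, $\iota$ and the error terms. On $\mathcal B$, the map $(F,q)\mapsto(F^+,q^+)$ given by (7) preserves the coordinatewise order. At $F=0$ and $q=\pm\phi\mathbf 1$, each coordinate of $q^+$ equals

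$$\pm\phi\big(1-\gamma(1-\kappa_t\sigma_t^2)+O(\phi)\big)+O(\varrho).$$

For small $\phi_0$ and $\beta$, the factor lies in $[0,1-\gamma/4]$ whenever $\phi\le\phi_0$. These comparison points lie in the box for $t\ge1$, and $q(1)=O(\varrho)$ directly. This proves part 2. Since $F\ge0$, it also proves $q\ge-O(\varrho)$ for as long as (7) holds.

We now check inductively that $\mathcal B$ is preserved.

- Each $u_i^+$, $v_i^+$ and $F^+$ is nondecreasing in its own coordinate, so it suffices to check the faces.
- For a switch leaf, the bracket in the first line of (7) is at least $0.1$ at $u_i=0$ and at most $-0.1$ at $u_i=3$. For a timer leaf, the corresponding bounds are $\frac14-o(1)$ and $-\frac14+o(1)$.
- The bracket for $v_i$ is at least $\frac32-o(1)$ at 0 and at most $-\frac12+o(1)$ at 2. Thus all leaf weights take the positive threshold branch.
- At $F=1.4$ we have $u_1-u_2-\frac94F\le-0.15$. Since $u_1-u_2=q_1+q_3\ge-O(\varrho)$, the preactivation of a switch unit is at least $-O(L^{-3})\ge-2\gamma\lambda$.
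- Among the other units, absolute row sums of $A$ are at most $a+o(1)$. Their biases and remaining inputs are $O(L^{-3})$. Their preactivations therefore have magnitude at most $L^{-2}\le2\gamma\lambda$.

This proves part 1.

For part 3, let $\mathbf v=(1,\,1.15,\,0.75,\,1.15,\,0.75)$. At $\sigma=1$ and $\kappa=\frac12$, the linearization of (7) changes $(F,q)=\phi\mathbf v$ by

$$\gamma\phi\,(0.05g^2,\ 0.025,\ 0.025,\ 0.025,\ 0.025).$$

The first coordinate is exact apart from the input, the bias and $O(\varrho)$. For $t\ge L/3$, the other four have further errors $\gamma\phi\,(O(\phi)+O(\beta^4)+o(1))$, with constants independent of $g$. Fix $\phi_0$ and then $\beta$ so that these errors are below $0.01\gamma\phi$, and so that $|\sigma_t-\bar\sigma_t|\le\phi_0/2$.

For $\omega L^{-11}\le\phi\le\phi_0$, the bias and the $O(\varrho)$ terms are $o(\phi)$. Order preservation then gives, for the latch,

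$$(F,q)\ge\phi\mathbf v\quad\Longrightarrow\quad(F^+,q^+)\ge(1+\gamma g^2/100)\,\phi\mathbf v .\tag{8}$$

Start from $F\ge\phi_0\omega L^{-10}$ and $q\ge-O(\varrho)$. One update makes $q_1,q_3=\Omega(\omega L^{-10})$, and a second does the same for $q_2,q_4$. The coordinates that were already this large shrink by at most a constant factor. So (8) applies with $\phi=\omega L^{-11}$. Iterating it reaches $(F,q)\ge\phi_0\mathbf v$ in $O(\log(1/\omega))$ updates and preserves that inequality afterwards. Finally, $F=\phi_0\mathsf z$. ∎

**Safety and conditioning.** On $\mathcal B$, the absolute row sums of the masked Hessian are at most 12 for leaf weights and switch units. They are at most $(0.85+o(1))/\gamma$ for the other units of Appendix A.2. For clock units they are at most $(1-\delta^3+\delta^4L^{O(1)})/\gamma$. All are below $1/\gamma$, so the stage is safe.

Since $\lambda\sqrt p\to0$, the covariance is within $o(1)$ in operator norm of a block-diagonal matrix. The block of the hub, leaves, $\mathsf x$ and $\mathsf z$ is fixed. It is positive definite because $\frac94g^2>2g^2$ and $6(\frac32\beta)^2<1$. The fold block has spectrum in $[0.15,0.85]/\gamma$ by Gershgorin's theorem. The remaining blocks are scalars in $[\frac14,20]$.

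This proves (a), except for the claim about $\mathsf z$, which follows from the next lemma.

### B.2 What One Round Computes

Call a time $t\le L$ *quiet* if $\mathsf o$ vanished at all earlier times. At quiet times $\mathsf z=0$. Indeed, Lemma B.1(2) inductively gives $q=O(\varrho)$ for the latch, so its bias keeps its preactivation negative.

Let $\Lambda(s)=(\min\{2s,2-2s\})_+$ be the tent map, and put $s_r=\mathsf m(2+rP)/\omega$.

**Lemma B.2.** At quiet times $t\ge2$, the seed and all closed units are zero, $\mathsf e\ge\eta/2$, and $\|W_t-\bar W_t\|_F\le L^2\eta$. In particular, all times up to $T+1$ are quiet. Moreover,

$$|s_0-\theta|\le\varepsilon,\qquad|s_{r+1}-\Lambda^n(s_r)|\le\varepsilon\quad(0\le r<R).$$

*Proof.* We use induction over quiet times, with the hypothesis

$$\|W_t-\bar W_t\|_F\le L^2\eta,\qquad\text{the register and the seed have norm at most }\omega/\sqrt\delta .\tag{9}$$

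*The leaves.* Under (9), linearizing at $\bar W_t$ and dropping $E$ costs $O(L^4\eta^2)=o(\delta\omega)$ per update. Split the leaf coordinates into sums and differences within pairs. The derivative of $\kappa$ contributes only a small positive semidefinite Hessian term on the sums. The sums and the latch difference thus evolve nonexpansively, driven only by this error.

The timer difference follows (5), with an additional force from the first clock unit. By (9) that force is $O(\delta^4L^2\eta)$. Summing over at most $L$ updates shows that the timer difference is $O(L\eta)$ and that the actual $\tau_t$ satisfies (6).

*The clock.* Divide the weights in clock layer $j$ at time $t\ge1$ by $\eta\delta^{4j}$. Compare them with layer $j$ of the ReLU network on input $\tau_{t-j}$, where $\tau_t=\tau_0$ for $t<0$. The zero initial state is consistent with this convention, because all hidden layers vanish on input $\tau_0$.

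The network's activations are $L^{O(k)}$. As long as earlier errors are at most 1, the following terms together contribute $\delta^3L^{O(k)}$ in these units: the self-coupling, the reaction from the next layer or the register, and $E$. Errors in the previous layer are multiplied by $L^{O(1)}$. There are $k+3$ layers, so every error is at most $\delta^3L^{O(k)}\le\delta^2$. In particular, the clock units have total norm at most $\eta$.

*The gates.* At time 1 the gated units vanish, since their biases are negative. Afterwards a closed unit receives inhibition at least $(1-\delta^2)\omega/\delta$, which exceeds its other inputs by (9). An open unit receives inhibition at most $\delta\omega$.

Also $\mathsf e\in[\eta/2,3\eta]$ for $t\ge1$. Its inhibition of at least $\delta^4\eta/2$ forces $\mathsf s=0$ for $t\ge2$. Since $\mathsf s(1)=\theta\omega/\varepsilon+O(\varrho)$, we get $s_0=\theta+O(\delta)$. Moreover $\|\xi(2)\|\le\omega$.

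Define the *ideal update* of the register as follows. Use the linearization, keep the rectifications, set closed units to zero, and omit the clock, $E$ and the biases $-\delta\omega$. The ideal update is 2-Lipschitz, and the actual one differs from it by $O(\delta\omega)$. During a round, runs from the same initial register therefore stay within $O(2^P\delta\omega)\le L^{-5}\omega$ of each other.

*An ideal round.* Suppose the round starts with $\mathsf m=\omega s$, $0\le s\le2$, and $\|\xi\|\le\omega$. For $K$ updates, $\mathsf m$ decays by the factor $a$ and $\xi$ contracts by at least $\nu$. By the choice of $K$, at phase $K+1$,

$$(\mathsf x,\xi)=\varepsilon a^K\omega\,\big((s,0,0)+O(L^{-5})\big).$$

The next $K'$ updates apply $G_t$ and rectify $\mathsf x$. They act linearly on nonnegative vectors. Differences between two runs are multiplied by matrices lying entrywise between 0 and $G_t$. Since $t\ge K$, the product of these $G_t$ agrees entrywise with $G^{K'}$ up to factors $1+O(L^{-5})$. Hence, for some $s'\ge0$ with $s'=s+O(L^{-5})$,

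$$\mathsf f_1=\omega_1s',\qquad\mathsf g_1=\omega_1\big(s'-\tfrac12\big)_+ .$$

For $s\ge0$ we have $\Lambda(s)=2\big(s-2(s-\frac12)_+\big)_+$. So when $\mathsf f_j$ opens it equals $\omega_j\Lambda^{j-1}(s')$. The memory reopens at $\frac12\varepsilon'\omega_n\Lambda^n(s')$, and $K$ updates later it equals $\omega\Lambda^n(s')$.

The map $\Lambda^n$ is $2L$-Lipschitz, so the total error in $s_{r+1}$ is $O(L^{-4})\le\varepsilon$.

When $\mathsf x$ closes, $\|\xi\|=O(\varepsilon a^K\mu^{K'}\omega)=O(40^n\varepsilon^{-2}a^{-K}\omega)$. At least $K$ contracting updates follow, which leave $\|\xi\|=O(L^{-5}\omega)$. The next round therefore starts under the same conditions.

Throughout each round the register has norm $L^{O(1)}\omega$. After time $T$, the only possible nonzero gated value is $\mathsf o(T+1)=O(\omega)$, and $\xi$ contracts. Together with the bounds on the leaves and the clock, this closes the induction (9). ∎

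### B.3 A Sharp Lipschitz Bound

**Lemma B.3.** The function $s_R$ is $(1+\varepsilon)2^{nR}$-Lipschitz in $\theta$.

*Proof.* Every iterate is Lipschitz in $\theta$, so it suffices to bound derivatives almost everywhere. The first two updates give $\|\dot W_2\|_F\le(1+L^{-5})\omega$.

For $2\le t\le T$, the units $\mathsf s$ and $\mathsf z$ vanish identically, and we delete those coordinates. Then

$$\dot W_{t+1}=\Pi_t\mathbf A_t\dot W_t+O(\varrho).$$

Here $\mathbf A_t$ is the Jacobian of the gradient step at $W_t$, and $\Pi_t$ is the diagonal projection onto the coordinates that are positive at time $t+1$.

By (9), $\mathbf A_t$ is within $\delta$ of the linearization at $\bar W_t$ with $E$ and all clock couplings removed. That matrix is block diagonal. One block is the register, and the complementary block has norm at most 1. Each $\Pi_t$ respects this splitting. Making the replacement changes the product over a round by at most $P3^P\delta\le L^{-5}$.

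At the ends of a round, the only nonzero register coordinates are $\mathsf m$ and $\xi$. During amplification, the projected product lies entrywise between 0 and $(1+O(L^{-5}))G^{K'}$.

At fold $j$, the preactivation of $\mathsf f_j$ exceeds that of $\mathsf g_j$ by $\omega_j/2-O(\delta\omega)>0$. So $\mathsf g_j>0$ implies $\mathsf f_j>0$, and the factor $\mathbf 1_{\mathsf f_j>0}-2\cdot\mathbf 1_{\mathsf g_j>0}$ has magnitude at most 1. The $(\mathsf m,\mathsf m)$ entry of the product thus has magnitude at most

$$(1+O(L^{-5}))\,a^K\varepsilon\,(G^{K'})_{11}\,\varepsilon\,20^{1-n}\,\varepsilon'a^K=(1+O(L^{-5}))\,2^n .$$

The entries involving $\xi$ are $O(2^nL^{-5})$, by the two decay estimates in the proof of Lemma B.2. Hence

$$\|\dot W_{2+(r+1)P}\|_F\le(1+O(L^{-5}))\,2^n\,\|\dot W_{2+rP}\|_F+L^{-5}\omega .$$

Iterating over $R\le L$ rounds proves the claim. ∎

### B.4 Counting the Intervals and Reading the Graph

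Call an interval an *$r$-crossing* if $s_r\le\varepsilon$ at one endpoint and $s_r\ge1-\varepsilon$ at the other. By Lemma B.2, $[0,1]$ is a 0-crossing.

In an $r$-crossing, start at the low endpoint and mark the first point where $s_r=j2^{-n}$, for $j=1,\dots,2^n-1$. By continuity, these points exist and occur in order. Since $\Lambda^n(j2^{-n})=j\bmod2$, consecutive points bound $(r+1)$-crossings. We obtain

$$J=(2^n-2)^R\ge2^{cL}$$

$R$-crossings with disjoint interiors, because $P=O(n)$.

Put $w=(\frac12-2\varepsilon)/((1+\varepsilon)2^{nR})$. By Lemma B.3, each $R$-crossing has an interval of length $w$ at one end on which $s_R\le\frac12-\varepsilon$. It has another at the opposite end on which $s_R\ge\frac12+\varepsilon$. These are its off-interval and on-interval. Moreover,

$$2Jw\ge(1-5\varepsilon)(1-2^{1-n})^R\ge1-O(1/\log L).$$

It remains to identify the graph. At time $T+1$ the readout equals

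$$\mathsf o(T+1)=\Big(\varepsilon\omega\big(s_R-\tfrac12\big)+O(\delta\omega)\Big)_+ .$$

**On-intervals.** Here $\mathsf z(T+2)\ge\varepsilon^3\omega/2\ge\omega L^{-10}$. We have $L/3\le T\le L/2$ and $\log(1/\omega)=O(\log^3L)$. Lemma B.1(3) gives $\mathsf z(t)\ge1$ for all $t\ge L$.

**Off-intervals.** Here $\mathsf o(T+1)=0$, so all times up to $L$ are quiet and all gated units vanish on $[T+1,L]$. By (9) and the choice of $\beta$, the amplifier has $\|q(T+1)\|_\infty\le\phi_0$. Lemma B.1(2) brings this to $O(\varrho)$ by time $L$. Thus at time $L$:

- the gated units, $\mathsf s$ and $\mathsf z$ are zero;
- $\mathsf e\ge\eta/2$;
- both switches have $q=O(\varrho)$.

These conditions persist whatever the clock does later. Clock units stay nonnegative, so they can only inhibit the gated units. Every gated unit and $\mathsf z$ therefore has preactivation at most $-\delta\omega+O(\varrho)<0$. The stopper keeps the seed at zero, and Lemma B.1(2) preserves the bound on $q$.

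This proves (b) and completes the proof of Theorem 4.1. ∎

## C Proofs of the Consequences

We use one counting bound repeatedly. Suppose a binary prediction is constant on each of $U$ intervals partitioning $[0,1]$. It is then constant on the interiors of at least $J-U$ crossings. On each of these it is wrong on the on-interval or on the off-interval. Hence

$$\Pr[\text{error}]\ge(J-U)w\ge\tfrac12-o(1)-U2^{-cL}.\tag{10}$$

### C.1 Proof of Corollary 4.2

Write $\Sigma(\theta)=\Sigma_0+\theta b\,(e_0e_{\mathsf s}^\top+e_{\mathsf s}e_0^\top)$ with $b=\omega/(\gamma\varepsilon)$, and set

$$\Gamma(\theta)=\Sigma_0^{1/2}+\theta b\,\Sigma_0^{-1/2}e_0e_{\mathsf s}^\top .$$

Then $\Gamma^\top\Gamma-\Sigma(\theta)$ and its derivative are $O(b^2)=o(\varrho)$. Also $\mathbb E\|Z^\top Z/m-I\|_F^2=(p^2+p)/m$. For $m\ge\varrho^{-3}$, Markov's inequality gives $\|Z^\top Z/m-I\|_2=o(\varrho)$ with probability $1-o(1)$. On that event, $E(\theta)=X^\top X/m-\Sigma(\theta)$ satisfies both hypotheses of Theorem 4.1. ∎

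### C.2 Proof of Theorem 5.1

Take $c'=c/2$.

1. One entry of the covariance varies, monotonically and by less than 1. The rounded input is therefore constant on each of at most $2^{c'L}+2$ intervals. Apply (10).

2. At most $2^{c'L}$ crossings are longer than $2^{-c'L}$. The on-intervals and off-intervals of the others have total measure $1-o(1)$. For $\theta$ in one of them, choose $\theta'$ in the opposite interval of the same crossing. The two update maps differ only in the seed's bias, and by at most $|\theta-\theta'|$. So the exact trajectory for $\theta'$ is a trajectory for $\theta$ with errors at most $2^{-c'L}$. It has the other graph at every $t\ge L$.

3. Rounding changes the covariance by at most $p2^{-2L}\le\varrho/2$ in operator norm. Both trajectories stay in $\mathcal B$, where the update is 2-Lipschitz. Their final distance is $O(2^Lp2^{-2L})=o(1)$. ∎

### C.3 Proof of Theorem 6.1

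**Lemma C.1.** Let a network have size $S$, depth $D$ and range $B$, with inputs of degree at most two in $\theta$. Then $[0,1]$ splits into $(SB)^{O(D)}$ intervals, on each of which the output is within $1/16$ of a polynomial of degree $(SB)^{O(1)}$.

*Proof.* Within distance $2^{-B-1}$ of its actual arguments, every gate is $\ell_0$-Lipschitz in the maximum norm, where $\ell_0=S2^{2B+2}$. Put

$$d=\lceil D\log_2(2\ell_0)\rceil+B+4 .$$

Since $D\le S$, we have $d=(SB)^{O(1)}$. We maintain a partition on whose intervals every gate of depth at most $j$ is within $(2\ell_0)^j2^{-d}$ of a polynomial of degree at most $d$. This error never exceeds $2^{-B-4}$.

Fix an interval and a gate of depth $j+1$, and apply the gate to the polynomial approximants of its arguments.

- An affine gate or a product gives a polynomial of degree at most $2d$.
- A maximum is a polynomial of degree at most $d$ between at most $S^2d$ crossing points.
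- For each of the four unary functions, split its domain into $O(d)$ ranges on which a polynomial of degree $O(d)$ has error at most $2^{-d-1}$. For $\exp$ and $\operatorname{erf}$, use Taylor polynomials on unit ranges and constants on the flat tails. For reciprocals and square roots, use Taylor polynomials on dyadic ranges. The argument crosses the ends of these ranges $O(d^2)$ times.

On each resulting piece $I$ we have a polynomial $f$ of degree at most $d'=O(d^2)$, with $|f|\le2^{B+1}$ on $I$. The Markov brothers' inequality states that $\|f'\|_I\le2d'^2\|f\|_I/|I|$, and it applies again to each derivative.

Split $I$ into $4d'^2$ equal parts. On each part, the Taylor polynomial of $f$ of degree $d$ has error at most

$$\frac{2^{B+1}\,2^{-d-1}}{(d+1)!}\le2^{-d-1}.$$

This restores the degree bound. The new error is at most $\ell_0$ times the old error plus $2^{-d}$, as required. Taking all cuts for all gates multiplies the number of intervals by $(Sd)^{O(1)}$ per level. ∎

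*Proof of Theorem 6.1.* Threshold the approximation of Lemma C.1 at $1/2$. The resulting prediction is constant on each of $U=(SB)^{O(D)}$ intervals, and it is correct wherever the network succeeds. By (10), success probability $0.51$ forces $U\ge2^{cL}/200$. This gives the first bound.

For linear attention with bilinear/ReLU sublayers, each layer multiplies the degree on a polynomial piece by at most 6, as observed by Roy and Karmakar (2026). Each ReLU therefore cuts each piece at most $2\cdot6^D$ times. The thresholded output is constant on each of $(S6^D)^{O(D)}$ intervals, whatever the weights. Then (10) gives $D(D+\log S)=\Omega(L)$. ∎
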